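# Myopic Sensing from a Stationary Start Is Optimal for Any Number of Identical, Positively Correlated Channels and Any False Alarm Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses one of $N$ independent, identical, positively correlated Gilbert–Elliott channels in each slot. Its detector is imperfect, and it selects channels on the basis of acknowledgements. The myopic policy is known to be optimal when false alarms are rare enough that it reduces to a round robin. This paper removes that condition. If no initial belief exceeds the stationary probability of the good state, the myopic policy is optimal for every $N$, every false alarm probability, every horizon and every discount factor. From any other initial belief, its loss is bounded uniformly in the horizon, so it always maximizes long-run throughput.

## I. Introduction

We study channel selection among $N$ independent channels, each alternating between a bad state $0$ and a good state $1$ according to the same transition probabilities $\{p_{ij}\}$. One channel is sensed per slot. A good channel yields a successful transmission unless the detector raises a false alarm, which happens with probability $\epsilon$. The aim is to maximize the expected number of successes. This is a restless bandit problem [1], a class that is PSPACE-hard in general [2].

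The myopic policy senses the channel most likely to be good. For $p_{11}>p_{01}$ and $\epsilon=0$, Ahmad *et al.* [3] proved it optimal for all $N$. For noisy sensing, Zhao and Krishnamachari [4] (see also [5]) showed that it is a round robin when

$$\epsilon<\frac{p_{01}p_{10}}{p_{11}p_{00}}.\tag{1}$$

Under (1) they proved optimality for $N=2$, and they conjectured a similar result for all $N$. Wang *et al.* [6] treated general $N$, again under (1). Liu, Weber and Zhang [7] also obtained optimality for identical channels under conditions on the parameters. A survey is given in [8].

Condition (1) is most restrictive on slowly varying channels, where channel memory is most useful. For $p_{01}=p_{10}=0.01$, it requires $\epsilon$ to be below about $10^{-4}$. It was suggested in [4] that optimality might be lost when (1) fails, so that a cheaper detector would call for a more complex sensing policy.

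We show that identical, positively correlated channels present no such tradeoff in throughput. The myopic policy is exactly optimal from a stationary start for all $N$ and $\epsilon$, and it is average-reward optimal from every start.

The arguments of [3]–[6] use the round-robin structure, which is absent here. We instead construct an auxiliary system in which the user is better informed, but only after departing from the myopic policy. We then solve that system exactly. Upper bounds from extra information are classical [9], [10], as are interchange arguments for bandits [3], [11]. The contribution lies in the choice of the extra information and in the inequalities that make the interchange work.

## II. Problem Formulation

### A. System Model

We use the model of [4]. Sensing a good channel produces a unit reward and an ACK with probability $1-\epsilon$. Every other outcome is a NAK and earns nothing. Since the transmitter and the receiver must select the same channel, policies depend only on past selections and acknowledgements.

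Throughout, $N\ge2$, $0<p_{01}<p_{11}<1$ and $0<\epsilon<1$. Put

$$q=1-\epsilon,\qquad p=p_{11},\qquad \lambda=p_{11}-p_{01},\qquad \kappa=1-\lambda,\qquad \pi=p_{01}/\kappa .$$

Thus $\pi$ is the stationary probability of the good state.

### B. Value Function and Belief Update

The belief $\omega_i$ is the conditional probability that channel $i$ is good. The vector $\Omega=(\omega_1,\dots,\omega_N)$ is a sufficient statistic [12]. Define

$$\Gamma x=\lambda x+\kappa\pi,\qquad \psi x=\Gamma\Big(\frac{\epsilon x}{1-qx}\Big).$$

An unsensed channel moves from belief $x$ to $\Gamma x$. A sensed channel moves to $p$ with probability $qx$ and to $\psi x$ otherwise. Write

$$Sf(x)=qx\,f(p)+(1-qx)f(\psi x),\qquad \hat Sf(x)=qx+Sf(x),\qquad \Gamma f(x)=f(\Gamma x).$$

A subscript on an operator names the coordinates on which it acts, with $-i$ meaning all coordinates except $i$. The optimal reward with $T$ slots remaining satisfies

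$$V_0^*=0,\qquad V_T^*=\max_i\hat S_i\Gamma_{-i}V^*_{T-1}.$$

The function $V_T^*$ is the maximum of finitely many functions that are affine in each belief, one for each decision tree [12]. Let $V_T^{\rm my}$ denote the reward of the myopic policy. By symmetry, it does not depend on how ties are broken.

## III. Optimality of the Myopic Policy

**Theorem 1** (*Exact Optimality*). *If every initial belief is at most $\pi$, in particular if the channels start in stationarity, then $V_T^{\rm my}(\Omega)=V_T^*(\Omega)$ for all $T$. From such initial beliefs, the myopic policy also maximizes the expected discounted reward for every discount factor in $(0,1)$.*

**Theorem 2** (*Throughput Optimality*). *For every $\Omega\in[0,1]^N$ and every $T$,*

$$V_T^*(\Omega)-V_T^{\rm my}(\Omega)\le\frac q\kappa\sum_{i=1}^N(\omega_i-\pi)^+ .$$

*Hence the myopic policy maximizes the long-run average reward from every initial belief.*

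*Proof.* See Appendix A. ∎

The two theorems assume nothing about the parameters beyond Section II-A. Both follow from a result on the auxiliary system, which we now define.

Let $L$ be the set of those terms of the sequence $p,\psi p,\psi^2p,\dots$ that exceed $\pi$. These terms decrease, and $L$ is finite because $\psi\le\Gamma$ and $\psi\pi<\pi$. Put

$$\ell=\min L,\qquad \mathcal X=[0,\pi]\cup L .$$

We call beliefs in $L$ *high* and beliefs in $[0,\pi]$ *low*.

A channel can be viewed as regenerating in each slot with probability $\kappa$, its new state being drawn from the stationary law. In the auxiliary system, the user is told when an *unsensed channel with a high belief* regenerates. The update of an unsensed channel therefore becomes

$$Pf(x)=\begin{cases}f(\Gamma x),&x\le\pi,\\ \lambda f(x)+\kappa f(\pi),&x\ge\pi.\end{cases}$$

On $\mathcal X^N$, set $V_T=0$ for $T\le0$. For $T\ge1$, set

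$$Q_T^i=\hat S_iP_{-i}V_{T-1},\qquad V_T(\Omega)=Q^i_T(\Omega)\ \text{ for }i\in\arg\max_j\omega_j .$$

Thus $V_T$ is the myopic reward in the auxiliary system.

**Theorem 3** (*Optimality in the Auxiliary System*). *For every $T\ge1$, $V_T=\max_iQ_T^i$ on $\mathcal X^N$.*

*Proof.* See Appendix A, which uses the lemmas of Appendices B–F. ∎

Starting from low beliefs, the myopic policy never leaves a high channel unsensed. It therefore receives no extra information, whereas its competitors may.

## IV. Conclusion and Discussions

For identical, positively correlated channels, condition (1) is needed neither for optimality from a stationary start nor for throughput optimality. The false alarm probability affects how the beliefs are updated, but the rule of sensing the largest belief remains the right one.

This also bears on design under a collision constraint. Chen, Zhao and Swami [13] showed that an optimal design sets the miss probability of a Neyman–Pearson detector equal to the permitted collision probability and trusts the detector's decisions. For the channels considered here, Theorems 1 and 2 supply the remaining component, the sensing policy, whatever false alarm probability results.

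Exact finite-horizon optimality from arbitrary initial beliefs above $\pi$ is not proved here. Theorem 2 only bounds the loss in that case. Negatively correlated channels are not covered, and for them the myopic policy can fail even with perfect sensing [3].

## Appendix A: Proofs of Theorems 1–3

A function on $\mathcal X$ is called convex if its linear interpolation is convex. A function of several beliefs is *submodular* if its increments in each coordinate are nonincreasing in the other coordinates. We use three properties.

**P1.** The kernels $S$ and $P$ are stochastically increasing, and each has mean $\Gamma x$ when started at $x$.

**P2.** The function $V_T$ is symmetric, and $V_T-V_{T-1}\le q$. If $\Omega\le\Omega'$, then $V_T(\Omega')-V_T(\Omega)$ is nondecreasing in $T$ and lies in $[0,(q/\kappa)\|\Omega'-\Omega\|_1]$.

**P3.** If $f$ is convex, then $Sf$ and $Pf$ are convex and are at least $\Gamma f$. Moreover, $\lambda f+\kappa f(\pi)-Pf$ is nonnegative and nonincreasing, and it vanishes for $x\ge\pi$.

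P1 is immediate. For P2, sort both vectors in every slot, sense the first coordinate of each, and couple the updates using P1. The vectors stay ordered, and their expected distance after $t$ slots is $\lambda^t\|\Omega'-\Omega\|_1$. The expected reward difference in that slot lies between $0$ and $q$ times this distance.

For P3, note that $(1-qx)f(\psi x)$ is a perspective of $f$ with affine arguments. The slope of $Pf$ is $\lambda f'(\Gamma x)$ below $\pi$ and $\lambda f'(x)$ above $\pi$. These facts and Jensen's inequality give all the assertions.

Let $(\mathrm H_T)$ be the statement that $V_t=\max_iQ^i_t$ for all $1\le t\le T$.

**Lemma 1.** *Under $(\mathrm H_T)$, the following hold for $t\le T$.*

*(a) $V_t$ is convex in each coordinate and submodular.*

*(b) If $y\le x$ and $a\ge b\ge0$, then $aV_t(z,y)-bV_t(z,x)$ is nondecreasing in $z\in\mathcal X^{N-1}$.*

*(c) $V_t=V_t^{\rm my}=V_t^*$ at every state of $\mathcal X^N$ with at most one high belief.*

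*Proof.* (a) Use induction on $t$. By P1 and P3, each $Q_t^i$ has both properties. Convexity passes to the maximum.

For submodularity, take a rectangle in coordinates $i,j$, and let $m$ be the largest remaining belief ($m=0$ if $N=2$). Cut the rectangle in both directions at $m$ and at each of its corner coordinates. On each piece, either one fixed channel has the largest belief throughout, or the piece is a square $[a,b]^2$ with $a\ge m$. In the first case, $V_t$ equals a single $Q_t^k$. In the second,

$$V_t(a,a)+V_t(b,b)=Q_t^i(a,a)+Q^i_t(b,b)\le Q_t^i(a,b)+Q_t^i(b,a)\le V_t(a,b)+V_t(b,a).$$

Summing over the pieces proves submodularity.

(b) This follows from (a) and P2.

(c) Convexity of $V_t^*$ and P3 give $V_t^*\le V_t$ by induction. With at most one high belief, the myopic policy leaves only low channels unsensed, and the next state again has at most one high belief. Hence $V_t=V_t^{\rm my}\le V_t^*$ at such states. ∎

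*Proof of Theorem 3.* Statement $(\mathrm H_1)$ is trivial. Assume $(\mathrm H_T)$, and write $D_t=V_t-Q_t^2$. By symmetry, it suffices to show that $D_{T+1}\ge0$ when channel 1 has the largest belief. There are three cases:

- Lemma 4 covers states in which all beliefs are low.
- Lemma 6 covers states in which channels 1 and 2 are both high.
- Lemma 7 covers states in which channel 1 is high and channel 2 is low. ∎

*Proof of Theorem 1.* Apply Theorem 3 and Lemma 1(c). Since one policy maximizes every partial sum of expected rewards, summation by parts gives the discounted statement. ∎

*Proof of Theorem 2.* For $\Omega'\le\Omega$, we have $V_T^*(\Omega)-V_T^*(\Omega')\le(q/\kappa)\|\Omega-\Omega'\|_1$. This follows by induction: use at $\Omega'$ the action that is optimal at $\Omega$, couple the updates monotonically, and note that $q+\lambda q/\kappa=q/\kappa$. The coupling used for P2 also shows that $V_T^{\rm my}$ is nondecreasing. Now take $\omega_i'=\min(\omega_i,\pi)$ and apply Theorem 1 at $\Omega'$. ∎

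*Conventions for Appendices B–F.* We assume $(\mathrm H_T)$ for some $T\ge1$. For two given beliefs $y<x$, write

$$\Delta f=x f(y)-y f(x).$$

Terms proportional to the argument vanish under $\Delta$. In particular,

$$\Delta\hat Sf=x(1-qy)f(\psi y)-y(1-qx)f(\psi x).\tag{2}$$

## Appendix B: Two Lemmas on a Single Channel

**Lemma 2.** *Sense one channel repeatedly from belief $p$, and let $\rho$ be the number of slots until its belief is low. Then $\mathbb E\lambda^\rho\le1/(1+\lambda)$.*

*Proof.* Let $w_0=p,w_1,\dots$ be the beliefs, and put $Z_t=\lambda^t(1-w_t)$. The conditional drift of $Z_t$ is

$$\lambda^t\big[\lambda p_{10}-(1-\lambda^2)(1-w_t)\big]\le\lambda^{t+1}p_{10}.$$

Since $p_{10}=\kappa(1-\pi)$, optional stopping gives

$$(1-\pi)\mathbb E\lambda^\rho\le\mathbb EZ_\rho\le(1-\pi)\big[\kappa+\lambda(1-\mathbb E\lambda^\rho)\big].$$

Rearranging proves the claim. ∎

We will use the inequality $\psi\Gamma x\le\Gamma\psi x$. To see it, note that $\Gamma$ acts on odds by $\gamma(o)=(p_{11}o+p_{01})/(p_{10}o+p_{00})$, that a NAK multiplies odds by $\epsilon$, and that $\epsilon\gamma(o)\le\gamma(\epsilon o)$.

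**Lemma 3.** *Let $y<x\le\ell$ lie in $\mathcal X$, let $f$ be convex, and let $t\ge1$. Then*

$$\Delta P^t\hat Sf\ \ge\ \Delta\hat SP^tf+q\pi(x-y)(1-\lambda^t).$$

*Proof.* The rewards contribute exactly the last term. It remains to show that the linear functional $\Delta P^tSf-\Delta SP^tf$ is nonnegative. By P1, it vanishes on affine functions.

Both $y$ and $\psi x$ are low. The functional places positive weights at $\psi\Gamma^ty$, $\Gamma^t\psi x$ and $p$, the weight at $p$ being $q\pi(x-y)(1-\lambda^t)$. Its negative weights lie at $\Gamma^t\psi y$ and at

- $\psi\Gamma^tx$, if $x$ is low;
- $\psi x$ and $\psi\pi$, if $x=\ell$.

All the negative weights lie in the interval $[\psi\Gamma^ty,\Gamma^t\psi x]$, and $p$ lies outside it. Subtract from $f$ its secant line over this interval. The difference is zero at the endpoints, nonpositive inside and nonnegative outside, which proves the claim. ∎

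## Appendix C: States with Only Low Beliefs

**Lemma 4.** *If $y<x\le\pi$ and all coordinates of $r$ are at most $x$, then $D_{T+1}(x,y,r)\ge0$.*

*Proof.* We compare the two orders of sensing channels 1 and 2.

**Step 1: the gain from an earlier ACK.** For $1\le t\le T$, define

$$A_t(w)=\Delta P^tV_{T+1-t}(w,\cdot,\Gamma^tr),\qquad B_t(w)=\Delta\hat SP^tV_{T-t}(w,\cdot,\Gamma^{t+1}r).$$

The operators act on the dotted coordinate. Both functions are nondecreasing by (2) and Lemma 1(b). We claim that

$$\Phi:=A_1(p)-B_1(p)\ \ge\ \frac{q\pi(x-y)}{1+\lambda}.\tag{3}$$

If $w>\Gamma^{t+1}x$, then $w$ is the largest belief in all four states that appear in $A_t$ and $B_t$. Hence $A_t-B_t=S(A_{t+1}-B_{t+1})$ at $w$ when $t<T$. When $t=T$, the difference equals $q(x-y)w$.

If $w\le\Gamma^{t+1}x$, put $v=\min(w,\Gamma^tx)$, so that $v\le w\le\Gamma v$. Let $f=V_{T-t}(\Gamma v,\cdot,\Gamma^{t+1}r)$. In the negative term of $A_t(v)$, sensing channel 2 is myopic. In the positive term, it gives a lower bound by $(\mathrm H_T)$. Lemma 3 therefore yields

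$$A_t(w)\ge A_t(v)\ge\Delta P^t\hat Sf\ge B_t(\Gamma v)+q\pi(x-y)(1-\lambda^t),$$

and $B_t(\Gamma v)\ge B_t(w)$.

Now let $w_1=p,w_2,\dots$ evolve under $S$, and let $\tau$ be the first $t$ with $w_t\le\Gamma^{t+1}x$. The two cases give

$$\Phi\ge q(x-y)\big\{\pi\,\mathbb E[1-\lambda^\tau;\tau\le T]+\mathbb E[w_T;\tau>T]\big\}.$$

The martingale $\lambda^{-t}(w_t-\pi)$ starts positive and is nonpositive at $\tau$. Thus $\mathbb E[w_T-\pi;\tau>T]\ge0$, and $\Phi\ge q\pi(x-y)(1-\mathbb E\lambda^\tau)$. Since $\tau\ge1+\rho$, Lemma 2 proves (3).

**Step 2: the interchange.** From here on, let $f(a,b)=V_{T-1}(a,b,\Gamma^2r)$. Define

$$m_v=1-qv,\qquad n_v=1-q\Gamma v,\qquad a_v=\Gamma\psi v,\qquad b_v=\psi\Gamma v,$$

$$M=m_yn_x-m_xn_y=q\kappa(1-q\pi)(x-y).$$

Sensing channel 2 after a NAK on channel 1 gives

$$V_{T+1}\ge qx\big[1+V_T(p,\Gamma y,\Gamma r)\big]+m_x\big\{q\Gamma y\,[1+f(p,a_x)]+n_yf(a_x,b_y)\big\}.$$

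With $x$ and $y$ exchanged, the right side equals $Q^2_{T+1}$, because channel 1 is myopic after a NAK on channel 2. Subtracting gives

$$\begin{aligned}D_{T+1}\ge{}& q\Phi+q\kappa\big\{(\pi-y)m_x[1+f(p,a_x)]-(\pi-x)m_y[1+f(p,a_y)]\big\}\\&+m_xn_yf(a_x,b_y)-m_yn_xf(a_y,b_x).\end{aligned}$$

Let $a=\max(a_y,b_x)$ and $b=\min(a_y,b_x)$. Then $b_y\le b\le a\le a_x\le\pi$, and monotonicity gives

$$D_{T+1}\ge q\Phi+M\big[1+f(p,b)-f(a,b)\big]+m_xn_y\big[f(a_x,b_y)-f(a,b)\big].\tag{4}$$

Put $s'=\psi\pi$ and $s=\Gamma s'$. We need the polynomial identity

$$m_yn_x(\zeta-a)(\zeta-b)-m_xn_y(\zeta-a_x)(\zeta-b_y)=M(\zeta-s)(\zeta-s')+C,\tag{5}$$

where $C\ge0$ does not depend on $\zeta$.

To verify it, observe that $\alpha(v)=m_v(\zeta-a_v)$ and $\beta(v)=n_v(\zeta-b_v)$ are affine in $v$. Their slopes are

$$\alpha'=-q(\zeta-s)-K,\qquad \beta'=-q\lambda(\zeta-s')-K,\qquad K=\lambda^2-q\lambda(p-s')\ge0 .$$

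The left side of (5) equals $(x-y)[\alpha(\pi)\beta'-\alpha'\beta(\pi)]$. This gives (5) with $C=(x-y)(1-q\pi)K(s-s')$.

**Step 3: bounding the remaining terms.** By Lemma 1(c), $f$ is a finite maximum of bi-affine functions on $[0,\pi]^2$. By continuity, it suffices to prove the lemma on a dense set of states. The map $(x,y)\mapsto(b_x,a_y)$ is a local diffeomorphism. We may therefore assume that $0<b<a<\pi$ and that, near $(a,b)$, $f$ equals one of these bi-affine functions:

$$W(u,v)=f(a,b)+\sigma_1(u-a)+\sigma_2(v-b)-\chi(u-a)(v-b).$$

We have $W\le f$ on $[0,\pi]^2$. Property P2 gives $0\le\sigma_i\le q/\kappa$, and submodularity gives $\chi\ge0$. Symmetry gives $W(b,a)\le f(a,b)$, that is,

$$\sigma_1-\sigma_2\ge\chi(a-b).$$

Using convexity in the first line and $W\le f$ in the second, we obtain

$$\begin{aligned}f(p,b)-f(a,b)&\ge(p-a)\big[\sigma_2+\chi(a-b)\big],\\ f(a_x,b_y)-f(a,b)&\ge\sigma_2(a_x+b_y-a-b)+\chi(a_x-a)(a-b_y).\end{aligned}$$

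The coefficient of $\zeta$ in (5), and the value of (5) at $\zeta=a$, give respectively

$$m_xn_y(a_x+b_y-a-b)=M(a+b-s-s'),$$

$$m_xn_y(a_x-a)(a-b_y)\ge M\big[(s-a)(s'-a)\big]^+ .$$

Set $\xi=s+s'-b-p$. Then (4) yields

$$D_{T+1}\ge q\Phi+M(1-Z),\qquad Z=\xi\sigma_2-\chi\Big\{(p-a)(a-b)+\big[(s-a)(s'-a)\big]^+\Big\}.$$

Since $M\le q\kappa(x-y)$, by (3) it remains to prove

$$Z\le1+\frac{q\pi}{\kappa(1+\lambda)}.\tag{6}$$

This is clear if $\xi\le0$, so suppose $\xi>0$. We have $\xi\le s'-b$ and

$$\xi\le(\pi-b)-\lambda(1-\pi)\le(\pi-b)\big[\pi+\kappa(1-\pi)\big].$$

Hence (6) holds whenever $Z\le\xi\bar\sigma$, where

$$\bar\sigma=\frac q{\kappa(1+\lambda)(\pi-b)} .$$

For low $u,v$, properties P2 and P3 give

$$f(\Gamma u,\Gamma v)\le V_{T-1}(\Gamma u,\Gamma v,\Gamma^3r)\le V_T(u,v,\Gamma^2r)\le f(u,v)+q.\tag{7}$$

*Case 1: $a\ge\Gamma b$.* By (7), symmetry, submodularity and convexity,

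$$q\ge f(\Gamma b,\Gamma b)-f(b,b)\ge2\big[f(a,\Gamma b)-f(a,b)\big]\ge2\kappa(\pi-b)\sigma_2 .$$

Thus $Z\le\xi\sigma_2\le\xi\bar\sigma$.

*Case 2: $a<\Gamma b$ and $a\le s'$.* The expression in braces in $Z$ is at least $(s-a)(s'-b)\ge\kappa(\pi-a)\xi$. Hence $Z\le\xi\sigma'$, where $\sigma'=\sigma_2-\chi\kappa(\pi-a)$. Using (7) and $\pi-a\ge\lambda(\pi-b)$,

$$q\ge W(\Gamma a,\Gamma b)-f(a,b)=\kappa(\pi-a)\sigma_1+\kappa(\pi-b)\sigma'\ge\kappa(1+\lambda)(\pi-b)\sigma' .$$

Thus $\sigma'\le\bar\sigma$.

*Case 3: $s'<a<\Gamma b$.* Here $\xi\le\Gamma b-b\le\kappa$, so $Z\le\kappa\sigma_2\le1$. ∎

## Appendix D: The Effect of an Idle Slot

For $v\in\mathcal X$ and $r\in\mathcal X^{N-1}$, define

$$g_t(v,r)=V_t(v,r)-\lambda P_rV_{t-1}(v,r)+qv/\lambda .$$

The next lemma limits how much the marginal value of the best channel can grow when the other channels spend a slot unsensed.

**Lemma 5.** *If $0\le t\le T$, $z\in L$ and $z\ge\max r$, then $g_t(z,r)\ge g_t(\psi z,r)$.*

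*Proof.* Call the first channel *marked*, and put

$$d=z-\psi z,\qquad u_t(r)=V_t(z,r)-V_t(\psi z,r),\qquad e_t=u_t-\lambda P_ru_{t-1}.$$

We must show that $e_t(r)\ge-qd/\lambda$.

**Part 1: $z=\ell$.** The vector $r$ consists of $n$ beliefs equal to $\ell$ and a multiset $\Lambda$ of low beliefs. We write it as $(n,\Lambda)$. For $k\ge0$ and any $r$, define

$$u_t^k(r)=\big(P^kV_t(\cdot,r)\big)(\ell)-\big(P^kV_t(\cdot,r)\big)(\psi\ell).$$

By P1–P3 and Lemma 1, this is nonincreasing in $r$ and nondecreasing in $t$, and

$$0\le u^k_t\le\lambda^kqd/\kappa,\qquad u^{k+1}_t\ge\lambda u^k_t .$$

The marked belief is at most $\ell$. So while $r$ has a high coordinate, the myopic policy may sense a largest coordinate $i$ of $r$. This gives $u_t^k=S_iP_{-i}u_{t-1}^{k+1}$, which also holds for $t\le0$.

We may thus serve the $n$ channels in *sessions*, sensing each until its belief becomes $\psi\ell$. A session has length $\eta=1$ with probability $1-q\ell$ and length $\eta=1+\rho$ otherwise. Given $\eta$, the number $n'$ of channels still at $\ell$ is $\mathrm{Bin}(n-1,\lambda^\eta)$. Set $\phi_0=1$, $\Psi_0=0$ and, for $n\ge1$,

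$$\phi_n=\mathbb E[\lambda^\eta\phi_{n'}],\qquad \bar\phi_n=\mathbb E\,\phi_{\mathrm{Bin}(n-1,\lambda)},\qquad \Psi_n=\lambda q\ell\,\bar\phi_n+\mathbb E[\lambda^\eta\Psi_{n'}].$$

Here $\phi_n=\mathbb E\lambda^F$, where $F$ is the total length of all sessions. Serving an additional channel last shows that $\phi_n$ is nonincreasing in $n$. Iterating the recursion for $u_t^k$ through all the sessions gives

$$u^k_t(n,\Lambda)\le\lambda^kqd\,\phi_n/\kappa.\tag{8}$$

*We first show that $\Psi_n\le1/\lambda$.* Put $\theta=1-\mathbb E\lambda^\rho$. Since $\mathbb E\lambda^\eta=\lambda(1-q\ell\theta)$, induction gives $\Psi_n\le(1-\phi_n)/\theta$. Also, $\mathbb E[\phi_{n'}\mid\eta]\ge\bar\phi_n$. Therefore

$$\Psi_n\le\lambda(1-q\ell)\max_{j<n}\Psi_j+\lambda q\ell\Big[\bar\phi_n+\frac{1-\theta}\theta(1-\bar\phi_n)\Big].$$

Lemma 2 gives $(1-\theta)/\theta\le1/\lambda$, so a second induction proves the bound.

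*We next compare an undelayed system with a delayed one.* Let $\bar u_t^k(n,\Lambda)$ be the expectation of $u_t^k$ after each of the $n$ high beliefs is independently replaced by $\pi$ with probability $\kappa$. Compare multisets coordinatewise after sorting. Call two multisets of low beliefs *compatible* if

$$\Lambda\le\Lambda^+\quad\text{and}\quad\Gamma\Lambda\cup\{\psi\ell\}\le\Lambda^+\cup\{\pi\}.$$

A session applies $\Gamma^\eta$ to both multisets, and adds to both one copy of $\psi\ell$ and $n-1-n'$ copies of $\pi$. This preserves compatibility, because $\Gamma\psi\ell\le\Gamma^\eta\psi\ell$. Denote the resulting multisets by $\Lambda_\eta$ and $\Lambda_\eta^+$.

We claim that every compatible pair satisfies

$$u_t^k(n,\Lambda)-\lambda\bar u^k_{t-1}(n,\Lambda^+)\ge-\lambda^kqd\,\Psi_n.\tag{9}$$

For $n=0$ this follows from monotonicity. For $n\ge1$, condition on whether the first high belief is replaced in $\bar u$. The left side of (9) becomes

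$$\begin{aligned}&\lambda\,\mathbb E\big[u^{k+\eta}_{t-\eta}(n',\Lambda_\eta)-\lambda\bar u^{k+\eta}_{t-1-\eta}(n',\Lambda_\eta^+)\big]\\&\qquad+\kappa\big[u_t^k(n,\Lambda)-\lambda\bar u^k_{t-1}(n-1,\Lambda^+\cup\{\pi\})\big].\end{aligned}$$

By induction on $n$, the first term is at least $-\lambda^kqd\,\mathbb E[\lambda^\eta\Psi_{n'}]$. For the second, keep only the NAK outcome of the first slot:

$$\begin{aligned}u_t^k(n,\Lambda)&\ge(1-q\ell)\,\bar u^{k+1}_{t-1}(n-1,\Gamma\Lambda\cup\{\psi\ell\})\\&\ge(1-q\ell)\lambda\,\bar u^k_{t-1}(n-1,\Lambda^+\cup\{\pi\}).\end{aligned}$$

By (8), the second term is then at least $-\lambda^kqd\cdot\lambda q\ell\bar\phi_n$. This proves (9). Taking $k=0$ and $\Lambda^+=\Gamma\Lambda$ completes Part 1.

**Part 2: $z>\ell$.** Now $\psi z$ is also high. For $\max r\le z$, define $h_t(r)$ as follows.

- If no coordinate of $r$ equals $z$, the marked channel is myopic at both $z$ and $\psi z$. Put
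$$h_t(r)=qd+\big(SV_t(\cdot,r)\big)(z)-\big(SV_t(\cdot,r)\big)(\psi z)-\lambda u_t(r).$$
Then $e_{t+1}=P_rh_t$.
- If $r=(z,r')$, the unmarked channel at $z$ is myopic in both states. Put
$$h_t(r)=\lambda\big((S-P)u_t(\cdot,r')\big)(z).$$
Then $e_{t+1}=P_{r'}h_t$.

In both cases, the bound $h_t\ge-qd/\lambda$ implies the following two inequalities at time $t+1$:

$$e(r)\ge-qd/\lambda,\qquad e(\psi z,r')-\kappa e(\pi,r')\ge-qd/\lambda.\tag{10}$$

For the second, the subtracted term is exactly the contribution of the coordinate $\psi z$ moving to $\pi$. What remains is $\lambda$ times an average of values of $h_t$.

We have $e_0=0$ and $h_0\ge0$. Let $1\le t<T$, and assume (10) at time $t$ for all $z>\ell$. It suffices to show that $h_t\ge-qd/\lambda$.

In the first case, expanding $u_t$ by one slot gives

$$h_t(r)=\kappa qd-qd+Sg_t(z)-Sg_t(\psi z)\ge-qd .$$

Here $g_t(\cdot,r)$ is nondecreasing on the points $\psi^2z,\psi z,z,\dots,p$ by the induction hypothesis and Part 1, so P1 applies.

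In the second case, suppress $r'$ and write $u=u_t$ and $u^-=P_{r'}u_{t-1}$. For $v\in\{z,p\}$ we have $u(v)=\lambda Su^-(v)$. Submodularity gives $u(p)\ge\lambda u^-(p)$. Hence

$$\begin{aligned}h_t/\lambda&=qz\big[u(p)-\lambda^2u^-(p)\big]+(1-qz)\big[u(\psi z)-\lambda^2u^-(\psi z)\big]-\kappa u(\pi)\\&\ge(1-qz)\big[e_t(\psi z,r')-\kappa e_t(\pi,r')\big]-qz\,\kappa u(\pi).\end{aligned}$$

By (10) and $\kappa u(\pi)\le qd$, this is at least $-qd/\lambda$. ∎

## Appendix E: Comparing Two High Beliefs

**Lemma 6.** *If $w,y\in L$ and $w$ is the largest belief in $(w,y,r)$, then $D_{T+1}(w,y,r)\ge0$.*

*Proof.* Define $R_t=(\hat S_1P_2-\hat S_2P_1)V_t$. When channel 1 has the largest belief, $D_{t+1}=P_rR_t$. Also, $R_t(w,w,r)=0$ by symmetry. It therefore suffices to prove, for $0\le t\le T$, that

$$\Delta R_t(w,\cdot,r)\ge0\qquad\text{for }y<x\le w\text{ in }L\text{ and }\max r\le w.\tag{11}$$

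Taking $x=w$ then gives the lemma.

Statement (11) says that $R_t(w,y,r)/y$ is nonincreasing in $y$. Splitting the interval $[y,x]$ at $\max r$ when that point lies inside it, we will use (11) only for pairs with $x\ge\max r$. This includes the pair $x=w$ needed above. **The induction below is over these pairs.** After the split, each pair is of one of two types:

- **(A)** $\max r\le y$;
- **(B)** $r=(x,r')$ with $\max r'\le x$.

For type (B), put

$$U_t(v,r')=(1-qy)\big[V_t(\psi x,\pi,v,r')-V_t(\psi y,\pi,v,r')\big].$$

This function is nonnegative and nonincreasing in $v$. For type (B) we prove the stronger inequality

$$\Delta R_t(w,\cdot,x,r')\ge\kappa x\big[U_t(x,r')-U_t(w,r')\big].\tag{12}$$

At $t=0$, both claims follow from $R_0=q(w-y)$. Let $t\ge1$.

**A recursion for $R_t$.** Put $F_t(v,r)=(SV_t(\cdot,\pi,r))(v)$. For $v\in L$ with $v\le w$, the definition of $P$ gives

$$R_t(w,v,r)=\kappa q(w-v)+\lambda(\hat S_1-\hat S_2)V_t+\kappa\big[F_t(w,r)-F_t(v,r)\big].$$

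Since channel 1 stays myopic after a NAK on channel 2,

$$\hat S_1V_t=\hat S_1Q_t^2+S_1D_t,\qquad \hat S_2V_t=\hat S_2Q_t^1+qv\,(V_t-Q_t^1)(w,p,r).$$

We have $w>y\ge\ell$, so $\psi w$ is high. Expanding $P$ once more gives

$$\hat S_1Q^2_t-\hat S_2Q_t^1=-\kappa P_r\big[F_{t-1}(w,r)-F_{t-1}(v,r)\big]+J(v).$$

The term $J(v)$ corrects for the possibility that $\psi v$ is low. By P3 it is nonnegative, and it is zero unless $v=\ell$. In particular, $\Delta J\ge0$.

Write $g=g_t(\cdot,\pi,r)$. Combining these identities,

$$R_t(w,v,r)=\lambda S_1D_t+\kappa\big[Sg(w)-Sg(v)\big]+\lambda J(v)-\lambda qv\,(V_t-Q_t^1)(w,p,r).$$

The last term vanishes under $\Delta$. Since $x\ge\max r$, Lemma 5 gives $Sg(w)\ge Sg(x)$. Therefore

$$\Delta R_t\ge\lambda S_1\Delta D_t+\kappa x\big[Sg(x)-Sg(y)\big].\tag{13}$$

Moreover, $\Delta D_t(w',\cdot,r)\ge0$ for every $w'\in L$. If $w'>x$, this follows from the induction hypothesis, since $P_r$ keeps all coordinates of $r$ at most $x$. If $w'\le x$, then $D_t(w',x,r)=0$, while $D_t(w',y,r)\ge0$ by $(\mathrm H_T)$.

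**Type (A).** Lemma 5 gives $Sg(x)\ge Sg(y)$, so (13) proves (11).

**Type (B).** Suppress $r'$ and write $U=U_t$ and $U^-=P_{r'}U_{t-1}$. We have

$$Sg(x)-Sg(y)=q(x-y)\big[g(p)-g(\psi x)\big]+(1-qy)\big[g(\psi x)-g(\psi y)\big].$$

The first term is nonnegative by Lemma 5. The second equals

$$U(x)-\lambda^2U^-(x)-\lambda\kappa U^-(\pi)+(1-qy)\,q(\psi x-\psi y)/\lambda,$$

which is at least $U(x)-\lambda^2U^-(x)$ by P2.

Next, for every $w'\in L$,

$$\Delta D_t(w',\cdot,x,r')\ge\lambda\kappa x\big[U^-(x)-U^-(w')\big].$$

For $w'\le x$, the right side is nonpositive. For $w'>x$, use (12) at time $t-1$ when the third channel stays at $x$, which has probability $\lambda$, and use (11) when it moves to $\pi$.

Substituting both bounds into (13) gives

$$\Delta R_t\ge\kappa x\big[U(x)-\lambda^2SU^-(w)\big].$$

Finally, $w$ is the largest belief in both states that define $U(w)$. By P3, $Pf-\lambda f$ is nondecreasing for convex $f$. Hence $U(w)\ge\lambda SU^-(w)\ge\lambda^2SU^-(w)$, which proves (12). ∎

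## Appendix F: Comparing a High Belief with a Low Belief

**Lemma 7.** *If $w\in L$ is the largest belief in $(w,y,r)$ and $y\le\pi$, then $D_{T+1}(w,y,r)\ge0$.*

*Proof.* Take $x=\ell$. Lemma 6 gives $D_{T+1}(w,\ell,r)\ge0$, so it suffices to prove $\Delta D_{T+1}(w,\cdot,r)\ge0$.

Let $z$ list the beliefs of all channels other than channel 2. For $0\le t\le T$, define

$$H_t(z)=\Delta P^tV_{T+1-t}(z,\cdot),\qquad G_t(z)=\Delta\hat SP^tV_{T-t}(z,\cdot).$$

Then $\Delta D_{T+1}=H_0-P_zG_0$. By (2) and Lemma 1(b), $G_t$ is symmetric and nondecreasing. All operators below act on $z$.

If $z_j$ is high and is a largest coordinate of $z$, then

$$P_{-j}G_t(z)\ge P_{-i}G_t(z)\quad\text{for every }i.\tag{14}$$

To see this, apply $P$ to the coordinates other than $i$ and $j$, and call the result $G$. If $z_i$ is low, then $P_iG\ge G\ge P_jG$. If $z_i$ is high, then

$$P_iG-P_jG=\kappa\big[G(\pi,z_j)-G(z_i,\pi)\big]\ge0 .$$

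We prove two statements:

- **(i)** If $t\ge1$ and all coordinates of $z$ are low, then $H_t\ge P_zG_t$.
- **(ii)** If $z_j$ is high and is a largest coordinate, then $H_t\ge P_{-j}G_t$.

For (i), channel 2 has belief $\ell$ or $\pi$ in the negative term of $H_t$, so sensing it is myopic. In the positive term, sensing it gives a lower bound by $(\mathrm H_T)$. With $f=P_zV_{T-t}(z,\cdot)$, Lemma 3 gives

$$H_t\ge\Delta P^t\hat Sf\ge\Delta\hat SP^tf=P_zG_t .$$

For (ii), use backward induction. At $t=T$ we have $H_T=q(x-y)z_j\ge0=G_T$. For $t<T$, sensing $j$ is myopic in all the states involved, and it remains so after $P_{-j}$ is applied. The immediate rewards cancel, leaving

$$H_t-P_{-j}G_t=S_jP_{-j}\big(H_{t+1}-P_{-j}G_{t+1}\big).$$

If the next state has a high coordinate, the expression in parentheses is nonnegative by the induction hypothesis and (14). Otherwise it is nonnegative by (i), since $P_zG_{t+1}\ge P_{-j}G_{t+1}$ when coordinate $j$ is low. This proves (ii).

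Apply (ii) at $t=0$ and $z=(w,r)$. Since $w$ is high, $H_0\ge P_{-1}G_0\ge P_zG_0$, as required. ∎
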